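\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\D}{\mathcal{D}_{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Un}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\On}{\mathcal{O}}

\title{A short proof of Wilson's theorem on domains of attraction\\ of compact submanifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof that, for a smooth flow, the domain of attraction of a compact asymptotically stable submanifold without boundary is diffeomorphic to every tubular neighborhood of the submanifold. We stop the flow near the submanifold and compose one of its time-$T$ maps with a radial contraction. The iterates of this single map give the diffeomorphism by an explicit formula. Neither isotopy extension nor uniqueness of tubular neighborhoods is used. The argument also covers incomplete smooth vector fields, and it gives a homeomorphism for continuous flows.
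\end{abstract}
\noindent\textbf{Keywords:} domain of attraction, asymptotic stability, tubular neighborhood, time change

\section{Introduction}

The domain of attraction of an asymptotically stable set can seldom be computed, but the set places strong restrictions on its topology. These restrictions matter in control theory because they obstruct global stabilization by continuous feedback. Jongeneel \cite{J} gives a recent account of the subject.

Wilson \cite{W} showed that the domain of attraction of an asymptotically stable equilibrium is diffeomorphic to Euclidean space. He also stated, with a brief indication of proof, that the domain of attraction of a uniformly asymptotically stable submanifold is diffeomorphic to a tubular neighborhood \cite[Theorem 3.4]{W}. Lin, Yao and Cao \cite{LYC} found noncompact counterexamples and gave a full proof for compact submanifolds. Their Theorem~1 asserts a homeomorphism. Their proof, written for smooth flows, produces a diffeomorphism from the normal bundle that is the identity on the submanifold.

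That proof has the pattern of the Brown--Stallings lemma on increasing unions of open cells (see \cite{B} and \cite[Lemma 3]{Mi}). Backward images of a tubular neighborhood exhaust the domain of attraction, and each image is reparametrized, by isotopy extension, so as to fix the submanifold. The resulting embeddings are then corrected inductively until they agree on larger and larger compact sets. Each correction uses the uniqueness of tubular neighborhoods up to isotopy and another isotopy extension.

There is a quicker, classical method when the dynamics near the attractor is conjugate to a contraction of a vector space or bundle: one extends the local conjugacy along orbits. It is used for hyperbolic fixed points by Abbondandolo and Majer \cite[Theorem 4.5]{AM}, and related constructions apply to normally attracting manifolds \cite{EKR} and Euler-like vector fields \cite{Me}. Asymptotic stability alone, however, does not provide a smooth linear model of the flow.

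\textit{Contributions}: We make the quicker method apply by changing the dynamics. With two cutoff functions we construct a diffeomorphism $F$ of the domain of attraction that is exactly multiplication by a constant $\lambda\in(0,1)$ on a small tube, and all of whose orbits enter that tube. The required diffeomorphism is then
\[
g(v)=F^{-n}(\lambda^n v)\qquad\text{for all sufficiently large } n.
\]
This proves the theorem of Wilson and of Lin, Yao and Cao in the following form. As in \cite{LYC}, manifolds are finite-dimensional, second countable and without boundary, and submanifolds are smoothly embedded and without boundary.

\begin{theorem}\label{thm:main}
Let $X$ be a complete smooth vector field on a smooth manifold $\M$, and let $\Sm$ be a compact asymptotically stable submanifold with domain of attraction $\D$. For every tubular neighborhood $\tau:\E\to\M$ of $\Sm$, there is a diffeomorphism $g:\E\to\D$ that coincides with $\tau$ near the zero section. In particular, $\D$ is diffeomorphic to $\tau(\E)$ and to the normal bundle $N_{\Sm}$.
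\end{theorem}

The construction of $g$ needs only cutoff functions and the basic theory of ordinary differential equations. It uses no isotopy theorem, no Lyapunov function and no inductive sequence of choices. Its last step is the classical one just described. Compressing a neighborhood while fixing a smaller one is also an old idea, which underlies the open regular neighborhoods of Siebenmann, Guillou and H\"ahl \cite{SGH}. What we believe to be new is the reduction of Wilson's theorem to the single map $F$.

Section~\ref{sec:pre} fixes the definitions, and Section~\ref{sec:proof} contains the whole proof. Section~\ref{sec:ext}, which is not needed for Theorem~\ref{thm:main}, treats incomplete vector fields and continuous flows.

\section{Preparatory results}\label{sec:pre}

Let $\varphi$ be a flow on $\M$ and let $\Sm$ be a compact invariant submanifold. A trajectory \emph{converges to} $\Sm$ if it eventually remains in each neighborhood of $\Sm$. Since $\Sm$ is compact, this notion and the next agree with their versions in terms of distance to $\Sm$.

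\begin{defn}[Asymptotic stability]\label{def:as}
The \emph{domain of attraction} $\D$ consists of the points whose trajectories converge to $\Sm$. We call $\Sm$ \emph{asymptotically stable} if $\D$ is a neighborhood of $\Sm$ and, for each neighborhood $\On$ of $\Sm$, there is an open set $\V\supseteq\Sm$ with $\varphi^t(\V)\subseteq\On$ for all $t\ge0$.
\end{defn}

In that case $\D$ is invariant and open, since it equals $\bigcup_{t\in\mathbb R}\varphi^{t}(\operatorname{int}\D)$.

\begin{defn}[Tubular neighborhood]
A \emph{tubular neighborhood} of $\Sm$ consists of a smooth vector bundle $\E$ over $\Sm$ and a diffeomorphism $\tau$ of $\E$ onto an open subset of $\M$ with $\tau(0_x)=x$ for all $x\in\Sm$.
\end{defn}

The tubular neighborhood theorem \cite[Chapter 4, Section 5]{H} says that one exists with $\E=N_{\Sm}$. We use this only for the mention of $N_{\Sm}$ in Theorem~\ref{thm:main}.

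Given $\tau$, we identify $\E$ with $\tau(\E)\subseteq\M$, so that $\Sm$ is the zero section and points of $\E$ can be multiplied by scalars. Choose a smooth Euclidean metric on the bundle and put
\[
\B_r:=\{v\in\E:|v|\le r\},\qquad r>0.
\]
These sets are compact because $\Sm$ is. Every open set $\On\supseteq\Sm$ contains one of them, because the nested compact sets $\B_r\setminus\On$ have empty intersection.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Let $\varphi$ be the flow of $X$, and rescale the bundle metric so that $\B_2\subseteq\D$. We first stop the flow on a small tube around $\Sm$.

\begin{prop}\label{prop:stop}
There are $\lambda\in(0,1)$ and a smooth flow $\psi$ on $\D$ such that
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\psi$ fixes every point of $\B_\lambda$;
\item for each compact $\mathcal K\subseteq\D$, we have $\psi^t(\mathcal K)\subseteq\B_1$ for all sufficiently large $t$.
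\end{enumerate}
\end{prop}

\begin{proof}
Take $\V$ as in Definition~\ref{def:as} for $\On=\B_1$, and let $\Un:=\bigcup_{t\ge0}\varphi^t(\V)$. Then $\Un$ is open and forward invariant under $\varphi$, and $\Sm\subseteq\Un\subseteq\B_1$. Choose $\lambda\in(0,1)$ with $\B_\lambda\subseteq\Un$, and a smooth function $\chi:\D\to[0,1]$ equal to $0$ on $\B_\lambda$ and to $1$ outside $\Un$. Let $\psi$ be the flow of $\chi X$, that is,
\begin{equation}\label{eq:time}
\psi^t(x)=\varphi^{s(t,x)}(x),\qquad\text{where}\quad \partial_t s=\chi\big(\varphi^{s}(x)\big),\quad s(0,x)=0.
\end{equation}
Since $0\le\chi\le1$, the solution $s$ exists for all $t\in\mathbb R$ and is nonnegative for $t\ge0$. So $\psi$ is defined for all time, and $\Un$ is forward invariant under $\psi$. Property (i) holds because $\chi=0$ on $\B_\lambda$.

Every forward $\psi$-trajectory meets $\Un$. Otherwise $\chi=1$ along it, and it would be a $\varphi$-trajectory in $\D$ that does not converge to $\Sm$. Thus the open sets $\psi^{-t}(\Un)$, $t\ge0$, cover $\D$. They increase with $t$, so they contain $\mathcal K$ for all large $t$. As $\Un\subseteq\B_1$, this gives (ii).
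\end{proof}

Next we put a linear contraction where the motion has been stopped.

\begin{prop}\label{prop:F}
There is a diffeomorphism $F$ of $\D$ such that
\begin{enumerate}[label=\textup{(\alph*)}]
\item $F(v)=\lambda v$ for all $v\in\B_\lambda$;
\item every forward orbit of $F$ meets $\B_\lambda$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\rho:[0,\infty)\to[\lambda,1]$ be smooth and nondecreasing, with $\rho=\lambda$ on $[0,1]$ and $\rho=1$ on $[2,\infty)$. Since $r\mapsto r\rho(r)$ has derivative at least $\lambda$ and is linear near $0$, the map $v\mapsto\rho(|v|)v$ is a diffeomorphism of $\E$. It is the identity outside the compact set $\B_2\subseteq\D$, so it defines a diffeomorphism $\sigma$ of $\D$ with
\[
\sigma(v)=\lambda v\ \text{ on }\B_1,\qquad \sigma=\mathrm{id}\ \text{ on }\D\setminus\B_2,\qquad \sigma(\B_2)=\B_2 .
\]
By (ii), there is $T>0$ with $\psi^T(\B_2)\subseteq\B_1$. Set
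\[
F:=\sigma\circ\psi^T .
\]
Property (a) follows from (i). To prove (b), let $x\in\D$. By (ii), there is a least integer $n\ge1$ with $\psi^{nT}(x)\in\B_2$. The map $\sigma$ fixes $\psi^{kT}(x)$ for $1\le k<n$, so $F^n(x)=\sigma(\psi^{nT}(x))\in\B_2$. Hence
\[
F^{n+1}(x)\in\sigma\big(\psi^T(\B_2)\big)\subseteq\sigma(\B_1)=\B_\lambda .\qedhere
\]
\end{proof}

It remains to extend the identity map of the small tube along orbits.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The open sets $\E_n:=\{v\in\E:|\lambda^nv|<\lambda\}$, $n\ge0$, increase and cover $\E$. Each map
\[
g_n:\E_n\to\D,\qquad g_n(v):=F^{-n}(\lambda^nv),
\]
is a diffeomorphism onto the open set $F^{-n}(\E_0)$. For $v\in\E_n$, property (a) gives $\lambda^{n+1}v=F(\lambda^nv)$, so $g_{n+1}(v)=g_n(v)$. The maps $g_n$ are therefore restrictions of one injective local diffeomorphism $g:\E\to\D$. Its image is $\bigcup_n F^{-n}(\E_0)$, which is all of $\D$ by (b) and the inclusion $F(\B_\lambda)\subseteq\E_0$. So $g$ is a diffeomorphism. On $\E_0$ it is the inclusion, which is $\tau$ under our identification.
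\end{proof}

\begin{remark}
Compactness of $\Sm$ allowed us to fit tubes inside $\D$ and $\Un$, and to find one time $T$ for all of $\B_2$. The examples in \cite[Section 4]{LYC} show that this hypothesis cannot be dropped.
\end{remark}

\section{Two extensions}\label{sec:ext}

Theorem~\ref{thm:main} covers the setting of the proof in \cite{LYC}. We now check that the same argument handles two wider meanings of the term ``autonomous system''.

\subsection{$X$ is an incomplete vector field}

Here Definition~\ref{def:as} is understood to require that solutions starting in $\D$ or in $\V$ exist for all $t\ge0$.

\begin{prop}
Theorem~\ref{thm:main} holds for smooth vector fields that are not complete.
\end{prop}

\begin{proof}
Choose a complete Riemannian metric on $\M$. The field $\tilde X:=X/\sqrt{1+\|X\|^2}$ is bounded, hence complete, and its maximal trajectories are increasing reparametrizations of those of $X$. If a forward trajectory of $\tilde X$ converges to $\Sm$, then it has compact closure, so the corresponding solution of $X$ exists for all positive time. Thus $\Sm$ is asymptotically stable for $\tilde X$, with the same domain of attraction. Apply Theorem~\ref{thm:main} to $\tilde X$.
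\end{proof}

\subsection{$\varphi$ is a continuous flow}

\begin{prop}
Let $\Sm$ be a compact submanifold that is asymptotically stable for a continuous flow $\varphi:\mathbb R\times\M\to\M$. Let $\tau:\E\to\M$ be a tubular neighborhood of $\Sm$, where $\tau$ need only be a homeomorphism onto an open set. Then there is a homeomorphism $g:\E\to\D$ that coincides with $\tau$ near the zero section.
\end{prop}

\begin{proof}
We only have to choose $\chi$ so that \eqref{eq:time} still defines a flow. Take $\Un$ as before. Since $\Sm$ is invariant, the open set $\{x:\varphi^{[-1,0]}(x)\subseteq\Un\}$ contains $\Sm$, and hence contains $\B_\lambda$ for some $\lambda\in(0,1)$. Let $\chi_0:\D\to[0,1]$ be continuous, equal to $0$ on the compact set $\varphi^{[-1,0]}(\B_\lambda)$ and to $1$ outside $\Un$. Put
\[
\chi(x):=\int_{-1}^0\chi_0\big(\varphi^r(x)\big)\,dr .
\]
Then $\chi=0$ on $\B_\lambda$. Also $\chi=1$ on $\D\setminus\Un$, because this set is backward invariant.

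The function $\chi(\varphi^s(x))=\int_{s-1}^s\chi_0(\varphi^r(x))\,dr$ takes values in $[0,1]$, is continuous in $(s,x)$ and is $1$-Lipschitz in $s$. So the scalar equation in \eqref{eq:time} has a unique global solution, continuous in $(t,x)$. Uniqueness gives $s(t+t',x)=s(t,x)+s(t',\psi^t(x))$, so $\psi$ is a continuous flow. The rest of Section~\ref{sec:proof} applies with homeomorphisms in place of diffeomorphisms.
\end{proof}

\section{Conclusion}

For a compact asymptotically stable submanifold of a smooth flow, a time change and a radial contraction turn the dynamics into one map that is linear near the submanifold and attracts the same domain. Iterating that map identifies the domain of attraction with any given tubular neighborhood. This replaces the isotopy theorems and the inductive corrections of the earlier proof, and it gives a homeomorphism when the flow is only continuous.

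\end{document}
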